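# Online Matrix Prediction in Polynomial Time: The max norm determines the regret of every latent factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for online matrix prediction replace the class of interest by a ball in the max norm or a related norm. This relaxation can be very loose, and it has been unclear when a polynomial-time learner can do better. We answer this question for every latent factor model, that is, for the matrices $\theta_{i,j}=f(u_i,v_j)$ generated by an arbitrary bounded function $f$. Our lower bounds assume the conjecture of Feldman, Perkins and Vempala on planted constraint satisfaction. We show that (1) the optimal polynomial-time regret over $T$ rounds on $n\times n$ matrices is $\gamma(f)\sqrt{nT}$ up to universal constants, where $\gamma(f)$ is the centered max norm of $f$, (2) for sign-symmetric $f$ and moderately tall matrices the leading constant is exactly one, and (3) no polynomial-time algorithm attains the minimax regret $\sqrt{nT\log n}$ for online gambling. Under a growing-arity version of the conjecture, the optimal efficient regret for gambling has order $\sqrt{nT}\log n$.

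## 1 Introduction

Rating prediction and the forecasting of matches can both be posed as online prediction of the entries of an $n\times m$ matrix. In round $t\in[T]$ the learner receives an entry $(i_t,j_t)$, predicts $\widehat y_t\in[-1,1]$, and observes a label $y_t\in\{\pm1\}$. A common benchmark is the latent factor model (Chatterjee, 2015; Song et al., 2016). For a latent function $f:\mathcal U\times\mathcal V\to[-1,1]$, it consists of the matrices

$$
\Theta_f=\{\theta:\ \theta_{i,j}=f(u_i,v_j)\text{ for some }u_1,\dots,u_n\in\mathcal U,\ v_1,\dots,v_m\in\mathcal V\}.
$$

Finite $\mathcal U$ and $\mathcal V$ give biclustered matrices, and $f(u,v)=\operatorname{sign}(u-v)$ gives rankings. If $|\mathcal U|=|\mathcal V|=k$ and $n=m$, exponential weights has regret $O(\sqrt{nT\log k})$, but takes exponential time.

Efficient methods rely on semidefinite relaxations (Hazan et al., 2012; Christiano, 2014; Herbster et al., 2016, 2020; Moridomi et al., 2018; Liu et al., 2020). Their regret scales with the max norm of the comparator, which can be $\sqrt k$. A gap also remains in online gambling, where one competes with the best ranking of $n$ teams. Abernethy (2010) asked whether this can be done efficiently. Hazan et al. (2012) obtained regret $O(\sqrt{nT\log^3n})$ and showed that the minimax regret has order $\sqrt{nT\log n}$. The log-determinant regularizer removes a factor $\sqrt{\log n}$ (Christiano, 2014; Moridomi et al., 2018), which leaves another such factor.

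The lower bounds of Hazan et al. (2012) and Herbster et al. (2016) are information-theoretic, so they cannot explain these gaps. The closest computational result known to us is that of Awasthi et al. (2015) on online local learning, where each round's payoff is an arbitrary function of two latent labels. Under planted clique and planted dense subgraph assumptions, they show that a polynomial dependence on the number of labels is necessary. Their result does not identify the cost of a given latent function.

**Our contributions.** We show that, up to a universal constant, the max-norm relaxation is optimal among polynomial-time learners for *each* latent function. This holds even if the learner knows $f$ and is improper. In particular, regret $O(\sqrt{nT})$ is efficiently attainable if and only if $f$ has finite max norm. We also find the exact constant for tall sign-symmetric models, and we show that the gap in online gambling cannot be removed. The upper bounds are unconditional, and the lower bounds rest on the assumptions of Section 2.

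The main step turns a dual certificate for the max norm into a 3-wise independent distribution that nearly attains it. Several surrounding ideas come from earlier work. Reductions from random constraint satisfaction to improper learning are due to Daniely et al. (2013, 2014); see also Kothari and Livni (2018). Pairwise independence as a source of hardness appears in Austrin and Mossel (2009) and Barak et al. (2013). The form of our conclusion resembles the optimality of semidefinite programming for approximation (Raghavendra, 2008) and of factorization mechanisms for privacy (Edmonds et al., 2020).

**Organization.** Section 2 gives the model and assumptions, and Section 3 describes the learner. Section 4 contains the general results and Section 5 applies them. Proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms. Logarithms are natural. A distribution on $\{\pm1\}^q$ is *3-wise uniform* if any three coordinates are independent fair signs. It is *symmetric* if it is invariant under $w\mapsto-w$.

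## 2 Problem set-up

The learner knows $n,m,T$ and may be randomized. It is *efficient* if it runs in time polynomial in $n,m,T$. Entries may be repeated. Since $|y-\widehat y|=1-y\widehat y$, the worst-case regret under absolute loss is

$$
\operatorname{Reg}_f=\sup_{(i_t,j_t,y_t)_{t\le T}}\ \mathbb E\Big[\sup_{\theta\in\Theta_f}\sum_{t}y_t\theta_{i_t,j_t}-\sum_t y_t\widehat y_t\Big].
$$

A *regime* is a sequence of sizes with $m\to\infty$ such that, for some $\delta,C>0$,

$$
m\le n\le m^{2-\delta},\qquad T/n\to\infty,\qquad T\le m^C .
$$

In a given regime, our object of study is

$$
\kappa(f)=\inf_{\text{efficient learners}}\ \limsup\ \frac{\operatorname{Reg}_f}{\sqrt{nT}}.
$$

The max norm, or $\gamma_2$ norm, of a matrix is

$$
\|D\|_{\max}=\min\big\{\max_i\|a_i\|_2\,\max_j\|b_j\|_2:\ D_{i,j}=\langle a_i,b_j\rangle\big\}.
$$

It does not increase when rows or columns are deleted or duplicated. The max norm of a function of two variables is the supremum over its finite submatrices, and may be infinite. We use two centered versions,

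$$
\gamma(f)=\inf_{c\in\mathbb R}\|f-c\|_{\max},\qquad \gamma^{\square}(f)=\|f^{\square}\|_{\max},
$$

where

$$
f^\square\big((u,u'),(v,v')\big)=\tfrac14\big[f(u,v)-f(u,v')-f(u',v)+f(u',v')\big].
$$

Some complexity assumption is necessary, because for finite $f$ a counting oracle makes exponential weights efficient. Ours concerns the following testing problem. A clause on $M$ variables consists of a uniformly random tuple $(x_1,\dots,x_q)$ of distinct elements of $[M]$, together with signs $b\in\{\pm1\}^q$. Fix a distribution $Q$ on $\{\pm1\}^q$ and a noise rate $\alpha$.

- Under the *null* law, $b$ is uniform.
- Under the *planted* law with assignment $\sigma\in\{\pm1\}^M$, we have $b_p=\sigma_{x_p}w_p$, where $w\sim(1-\alpha)Q+\alpha\,\mathrm{Uniform}$.

A test receives independent clauses. It *succeeds* if it is correct with probability at least $2/3$ under the null law and under every planted law.

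**Assumption 1 (Noisy planted constraint satisfaction).** *Fix $q$, a 3-wise uniform $Q$ on $\{\pm1\}^q$, and $\alpha,\delta\in(0,1)$. No randomized polynomial-time test using $M^{2-\delta}$ clauses succeeds for infinitely many $M$.*

This is the case of distribution complexity at least four in Conjecture 1.5 of Feldman et al. (2018), who prove its analogue for statistical algorithms. Kothari et al. (2017) prove sum-of-squares lower bounds for the corresponding refutation problem. For square matrices we need the assumption only with $O(M)$ clauses.

**Assumption 2 (Growing arity).** *There is $\delta_0\in(0,1)$ with the following property. For every $\alpha\in(0,1)$ and every sequence of 3-wise uniform distributions $Q_M$ of arity at most $M^{\delta_0}$, no randomized polynomial-time test using $M^{1+\delta_0}$ clauses succeeds for infinitely many $M$.*

Assumption 2 is not part of the conjecture of Feldman et al. We use it only in Theorem 3(b).

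## 3 Algorithm

The learner maintains a positive definite matrix $P$ of order $n+m$, initially the identity. Its inverse records similarities among all rows and columns. Define

$$
R(r)=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad \psi(\lambda)=\frac{2\lambda}{1+\sqrt{1+4\lambda^2}},
$$

so that $\psi$ is the inverse of $r\mapsto r/(1-r^2)$ on $(-1,1)$. The tuning parameters are a center $c$, a radius $\Gamma$, and shrinkage levels $\mu,\nu\in(0,1)$. Set

$$
E=n\log\frac1{1-\mu}+m\log\frac1{1-\nu},\qquad \eta=\sqrt{E/T}.
$$

A round with entry $(i,j)$ has three steps.

1. Let $U=[e_i,e_{n+j}]$ and $\Lambda=(U^\top P^{-1}U)^{-1}$, and put $\lambda=-\Lambda_{1,2}$.
2. Compute $\widetilde y=c+\Gamma\psi(\lambda)/\sqrt{\mu\nu}$, predict its projection onto $[-1,1]$, and observe $y$.
3. If $y\widetilde y\le1$, let $\Lambda'=R(\psi(\lambda+\eta y))^{-1}$ and replace $P$ by $P+U(\Lambda'-\Lambda)U^\top$.

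The update has rank at most two, so a round takes $O((n+m)^2)$ arithmetic operations. The method is a variant of the log-determinant algorithm of Christiano (2014). Step 3 replaces one bivariate Gaussian marginal, as in iterative proportional scaling (Speed and Kiiveri, 1986).

## 4 Theoretical guarantees

### 4.1 Upper bound

**Theorem 1.** *For every sequence of entries and labels, and every $\theta\in[-1,1]^{n\times m}$ with $\|\theta-c\|_{\max}\le\Gamma$, the learner of Section 3 satisfies*

$$
\sum_t y_t(\theta_{i_t,j_t}-\widehat y_t)\le\Gamma\sqrt{\frac{ET}{\mu\nu}} .
$$

The proof is in Appendix A. The order $\Gamma\sqrt{(n+m)T}$ is known from the log-determinant literature cited above. Shrinking rows and columns by different amounts yields the explicit constant that we need below.

### 4.2 Lower bound for every latent function

**Theorem 2.** *Under Assumption 1, for every $f:\mathcal U\times\mathcal V\to[-1,1]$, every regime and every efficient learner,*

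$$
\liminf\ \frac{\operatorname{Reg}_f}{\sqrt{nT}}\ \ge\ \gamma^\square(f).
$$

The proof is in Appendix B, and its idea is as follows. Suppose that a row receives $q$ independent fair labels and then picks the best of $k$ latent factors. It gains at most $\sqrt{2q\log k}$. If the labels are only 3-wise independent, the gain can be almost $\gamma^\square(f)\sqrt q$. We multiply such labels by secret signs, which the comparator absorbs into its column factors. To an efficient learner, the resulting labels look like fair coins.

### 4.3 The optimal polynomial-time regret

Call $f$ *sign-symmetric* if the negative of each of its rows is also a row, and likewise for columns.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(a) In every regime with $n=m$, and for every $f$,*

$$
\tfrac18\,\gamma(f)\le\kappa(f)\le2.4\,\gamma(f).
$$

*(b) In every regime with $n/m\to\infty$, and for every sign-symmetric $f$,*

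$$
\kappa(f)=\gamma(f)=\|f\|_{\max}.
$$

The proof is in Appendix C. Both parts allow infinite values. Thus an efficient learner gains at most a constant factor from knowing anything about $f$ beyond a max-norm ball that contains it.

**Remark 1.** For a finite $f$, the proof does not need $T/n\to\infty$. To come within a fixed tolerance of the bound in Theorem 2, it suffices that $T/n$ exceed a polynomial in $|\mathcal U|$ and $|\mathcal V|$.

## 5 Applications

### 5.1 Biclustered and Hölder models

A sign matrix is $(k,\ell)$-biclustered if it has at most $k$ distinct rows and $\ell$ distinct columns (Herbster et al., 2016). For $n=m$, exponential weights competes with all such matrices with regret $O(\sqrt{(k\ell+n\log k\ell)T})$.

**Corollary 2.** *Fix $k,\ell\ge2$ and a regime with $n=m$. Under Assumption 1, the constant $\kappa$ of the class of $(k,\ell)$-biclustered matrices lies between $\frac12\sqrt{\min(k,\ell)}$ and $2.4\sqrt{\min(k,\ell)}$.*

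Smoothness and a low latent dimension do not remove the gap either.

**Corollary 3.** *Let $\beta\in(0,1]$ and $d>2\beta$. There is a $\beta$-Hölder function $f$ on $[0,1]^d\times[0,1]^d$ such that, in every regime with $n=m$, the minimax regret is $O(\sqrt{nT})$ but $\kappa(f)=\infty$ under Assumption 1.*

Both corollaries are proved in Appendix D.

### 5.2 Case study: online gambling

There are $n$ teams. Each round presents two distinct teams $i,j$, and the label is $+1$ if $i$ wins. The comparators are the matrices $\operatorname{sign}(\pi(i)-\pi(j))$, where $\pi$ is a permutation.

**Theorem 3.** *Let $T\le n^C$ for a constant $C$, and consider any efficient learner for online gambling.*

*(a) Under Assumption 1, if $T\ge n\log^2n$, its regret is $\omega(\sqrt{nT\log n})$.*

*(b) Under Assumption 2, if $T\ge n^{1+\zeta}$ for a constant $\zeta>0$, its regret is $\Omega(\sqrt{nT}\log n)$.*

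The proof is in Appendix E. Part (a) shows that the minimax regret cannot be attained efficiently. Ranking matrices have max norm $O(\log n)$, so part (b) matches Theorem 1. The extra factor reflects the Rademacher–Menshov phenomenon: partial sums of orthogonal variables can be logarithmically larger than those of independent ones.

## 6 Discussion

Under Assumption 1, one norm governs efficient online prediction in all latent factor models. This norm can be far larger than the statistical complexity of the model.

Three questions remain open. First, Corollary 1 does not give the exact constant for square matrices. Second, our hard sequences use negatively correlated labels within a row, so the proof does not cover independent sampling or noiseless labels. Third, it would be useful to derive Theorem 2 from the hardness of a single problem such as noisy XOR, and Theorem 3(b) from Assumption 1 alone.

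## Appendix A. Proof of Theorem 1

After adding coordinates if necessary, write $\theta_{i,j}-c=\Gamma\langle a_i,b_j\rangle$ with unit vectors. Let $X$ be the Gram matrix of $\sqrt\mu\,a_1,\dots,\sqrt\mu\,a_n,\sqrt\nu\,b_1,\dots,\sqrt\nu\,b_m$, plus $\operatorname{diag}((1-\mu)I_n,(1-\nu)I_m)$. Then $X$ has unit diagonal, and

$$
X_{i,n+j}=\sqrt{\mu\nu}\,(\theta_{i,j}-c)/\Gamma,\qquad -\log\det X\le E.
$$

The potential

$$
\Phi(P)=\tfrac12\big[\operatorname{tr}(PX)-\log\det(PX)-(n+m)\big]
$$

is nonnegative, and $\Phi(I)\le E/2$.

Consider a round with an update, and put $r^*=X_{i,n+j}$. The matrix $\Lambda$ is the Schur complement of $P$ onto the coordinates $\{i,n+j\}$. The update changes only that block and turns the Schur complement into $\Lambda'$. Hence the new matrix $P'$ is positive definite, and $\det P'/\det P=\det\Lambda'/\det\Lambda$. It follows that

$$
\Phi(P')-\Phi(P)=\varphi(\Lambda')-\varphi(\Lambda),\qquad \varphi(\Lambda):=\tfrac12\big[\operatorname{tr}(\Lambda R(r^*))-\log\det\Lambda\big].
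$$

Let $h(r)=-\frac12\log(1-r^2)$, and let $h^*$ be its convex conjugate. Then $(h^*)'=\psi$, and $(h^*)''\le1$ because $h''\ge1$. For $r\in(-1,1)$ we have

$$
\operatorname{tr}(\Lambda R(r^*))=\operatorname{tr}(\Lambda R(r))+2\lambda(r-r^*),\qquad \operatorname{tr}(\Lambda R(r))-\log\det\Lambda\ge2-2h(r),
$$

with equality when $\Lambda=R(r)^{-1}$. Taking $r=\psi(\lambda)$ gives $\varphi(\Lambda)\ge1-\lambda r^*+h^*(\lambda)$. The matrix $\Lambda'$ has off-diagonal entry $-(\lambda+\eta y)$ and satisfies the corresponding bound with equality. Therefore

$$
\Phi(P')-\Phi(P)\le-\eta yr^*+h^*(\lambda+\eta y)-h^*(\lambda)\le\eta y(\psi(\lambda)-r^*)+\eta^2/2. \tag{1}
$$

Summing over the rounds with an update,

$$
\sum y(r^*-\psi(\lambda))\le \frac E{2\eta}+\frac{\eta T}2=\sqrt{ET}.
$$

In these rounds $y\widehat y\ge y\widetilde y$, so $y(\theta_{i,j}-\widehat y)\le\Gamma y(r^*-\psi(\lambda))/\sqrt{\mu\nu}$. In all other rounds $y\widehat y=1$, so the regret is nonpositive. This proves the bound.

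Finally, (1) with $X=I$ keeps $\operatorname{tr}P-\log\det P$ polynomially bounded for fixed $\mu,\nu$. The eigenvalues of $P$ therefore lie in $[2^{-\mathrm{poly}},\mathrm{poly}]$. Inequality (1) holds for every positive definite $P$, so rounding errors only add up over rounds. Polynomially many bits thus preserve the bound up to an additive $1$. ∎

## Appendix B. Proof of Theorem 2

We build a random sequence on which a comparator gains a great deal and an efficient learner gains almost nothing. The main tool is the following lemma, proved in Section B.1.

**Lemma 1 (3-wise independence attains the max norm).** *Let $D\in\mathbb R^{K\times J}$, $\varepsilon\in(0,1/4]$ and $q\ge4J(K+J)/\varepsilon^2$. There are $j_1,\dots,j_q\in[J]$ and a symmetric 3-wise uniform distribution $Q$ on $\{\pm1\}^q$, with rational probabilities, such that*

$$
\mathbb E_{w\sim Q}\max_{a\in[K]}\Big|\sum_{p=1}^qD_{a,j_p}w_p\Big|\ge(1-\varepsilon)^2\|D\|_{\max}\sqrt q.
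$$

Let $F$ be a latent function on finite sets, and apply Lemma 1 to $D=F^\square$. Each index $j_p$ is then a pair $(v_p^{+1},v_p^{-1})$ of column factors. Given $M$, a polynomially bounded $N(M)$ and a constant $C'$, call the sizes $(n,m,T)$ *admissible* if

$$
qM\le m\le n\le N(M),\qquad 2nq/\varepsilon^2\le T\le M^{C'} .
$$

Put $L=\lfloor\sqrt{(1-\varepsilon)T/(nq)}\rfloor$. The quantity inside the floor is at least $1/\varepsilon$, so

$$
L\ge(1-\varepsilon)^2\sqrt{T/(nq)}. \tag{2}
$$

**The stream.** Identify $qM$ of the columns with $[q]\times[M]$. Given clauses $(x_{i,p},b_{i,p})_{p\le q}$ for $i\in[n]$, process the pairs $(i,p)$ in lexicographic order. For each pair, present the entry $(i,(p,x_{i,p}))$ repeatedly. Its labels are the steps of an independent simple random walk, started at $0$, stopped at $\pm L$, and conditioned to end at $b_{i,p}L$. Truncate the stream after $T$ rounds. If it ends earlier, pad it with fair labels on the entry $(1,1)$.

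A conditioned walk can be sampled by running an unconditioned walk and reflecting it if necessary. This, and sampling from a fixed rational distribution, take polynomial time up to an exponentially small total variation error. We suppress these errors.

Write $\mathbb P_0$ for the law of the stream under null clauses. Write $\mathbb P_1$ for its law under planted clauses with distribution $Q$, noise rate $\alpha=\varepsilon$, and uniform $\sigma$.

**Lemma 2 (The comparator's gain).** *Under $\mathbb P_1$ there is a random $\theta\in\Theta_F$ such that, for all large $M$ and all admissible sizes,*

$$
\mathbb E_1\sum_ty_t\theta_{i_t,j_t}\ge\big((1-\varepsilon)^5\gamma^\square(F)-\varepsilon\big)\sqrt{nT}.
$$

**Lemma 3 (The learner's gain).** *Suppose that no polynomial-time test for $(Q,\varepsilon)$ using $\lceil2\sqrt q/\varepsilon\rceil N(M)$ clauses succeeds for infinitely many $M$. Consider an efficient learner that also receives $O(\log M)$ bits of advice. For all large $M$, all admissible sizes and all advice strings,*

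$$
\mathbb E_1\sum_ty_t\widehat y_t\le4\varepsilon\sqrt{nT}.
$$

In both lemmas $\varepsilon$ is fixed, while $F$, $q$ and $Q$ may depend on $M$.

To prove the theorem, fix a finite restriction $F$ of $f$, a value of $\varepsilon$, and $q$ as in Lemma 1. Take $M=\lfloor m/q\rfloor$ and $N(M)=\lceil(2qM)^{2-\delta}\rceil$. The sizes in the regime are eventually admissible, and Assumption 1 supplies the hypothesis of Lemma 3. The stream does not depend on the learner's predictions, so its expected regret is a lower bound on $\operatorname{Reg}_f$. Hence

$$
\liminf\operatorname{Reg}_f/\sqrt{nT}\ge(1-\varepsilon)^5\gamma^\square(F)-5\varepsilon .
$$

Let $\varepsilon\to0$ and take the supremum over $F$. ∎

### B.1 Proof of Lemma 1

We use the dual description of the max norm.

**Result 1** (Lee et al., 2008). *For every real matrix $D$,*

$$
\|D\|_{\max}=\max_{\pi,\rho}\big\|\operatorname{diag}(\sqrt\pi)\,D\,\operatorname{diag}(\sqrt\rho)\big\|_{\rm tr},
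$$

*where $\pi$ and $\rho$ range over probability vectors.*

Thus there are $\pi,\rho$ and a matrix $O$ with $\|O\|_{\rm op}\le1$ such that $\sum_{a,j}\sqrt{\pi_a\rho_j}D_{a,j}O_{a,j}=\|D\|_{\max}$.

*Step 1: smoothing the weights.* Put $\pi'_a=(1-\varepsilon)\pi_a+\varepsilon/K$. Since $J\le\varepsilon q/2$, there are integers $q_j\ge(1-\varepsilon)q\rho_j+\varepsilon q/(2J)$ that sum to $q$. In particular $q_j\ge2(K+J)/\varepsilon$. Put $\rho'_j=q_j/q$ and

$$
W=(1-\varepsilon)\operatorname{diag}\big(\sqrt{\pi/\pi'}\big)\,O\,\operatorname{diag}\big(\sqrt{\rho/\rho'}\big).
$$

Both ratios are at most $1/(1-\varepsilon)$. Hence $\|W\|_{\rm op}\le1$, and

$$
\sum_{a,j}\sqrt{\pi'_a\rho'_j}\,D_{a,j}W_{a,j}=(1-\varepsilon)\|D\|_{\max}. \tag{3}
$$

*Step 2: an isotropic vector.* Draw independently $A\sim\pi'$, a fair sign $\xi$, and a uniform $z\in\{\pm1\}^J$. Define

$$
g=\frac{\xi\,W^\top e_A}{\sqrt{\pi'_A}}+(I-W^\top W)^{1/2}z.
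$$

The law of $g$ is symmetric, and $\mathbb E\,gg^\top=I$. Moreover $|g_j|\le\sqrt{K/\varepsilon}+\sqrt J\le\sqrt{q_j}$. So the numbers $\bar w_j=(1-\varepsilon)g_j/\sqrt{q_j}$ lie in $[-1,1]$.

*Step 3: rounding to signs.* Split $[q]$ into groups of sizes $q_1,\dots,q_J$, and let $j_p$ be the group of $p$. Given $(A,\xi,z)$, we sample the groups independently. For group $j$ consider two samplers.

- (i) Draw independent signs with mean $\bar w_j$.
- (ii) Round $q_j\bar w_j$ without bias to one of its two neighbors in $\{-q_j,-q_j+2,\dots,q_j\}$, and call the result $S_j$. Draw a uniform sign vector with sum $S_j$.

Both give each coordinate conditional mean $\bar w_j$. Let $p\ne p'$ be in the group. Under (i), $\mathbb E\,w_pw_{p'}=\mathbb E\,\bar w_j^2>0$. Under (ii), the rounding has conditional variance at most one, so $\mathbb E S_j^2\le(1-\varepsilon)^2q_j+1\le q_j$. Therefore

$$
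\mathbb E\,w_pw_{p'}=\frac{\mathbb ES_j^2-q_j}{q_j(q_j-1)}\le0 .
$$

Choose between the two samplers with an independent coin whose bias makes this correlation exactly zero.

For $p,p'$ in different groups $j,j'$, we have $\mathbb E\,w_pw_{p'}=\mathbb E\,\bar w_j\bar w_{j'}=0$. Both samplers commute with a global sign change, so the law of $w$ is symmetric and its odd moments vanish. Hence $w$ is 3-wise uniform.

*Step 4: the gain.* By (3),

$$
\begin{aligned}
\mathbb E\max_a\Big|\sum_pD_{a,j_p}w_p\Big|&\ge\mathbb E\Big[\xi\sum_jq_jD_{A,j}\bar w_j\Big]\\
&=(1-\varepsilon)\sum_{a,j}\sqrt{\pi'_aq_j}\,D_{a,j}W_{a,j}=(1-\varepsilon)^2\|D\|_{\max}\sqrt q.
\end{aligned}
$$

The left side is linear in the law of $w$, and the symmetric 3-wise uniform laws form a rational polytope. Take $Q$ to be a maximizing vertex. ∎

### B.2 Proof of Lemma 2

Write $F(u,v_p^{\pm1})=\bar F(u,p)\pm\Delta(u,p)$. Let $w_i\in\{\pm1\}^q$ be the hidden vector of clause $i$, so that $b_{i,p}=\sigma_{x_{i,p}}w_{i,p}$. Give column $(p,x)$ the factor $v_p^{\sigma_x}$, and give unused columns arbitrary factors. Give row $i$ a factor $u_i$, chosen as a function of $w_i$, that maximizes $\sum_p\Delta(u,p)w_{i,p}$. The resulting matrix satisfies

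$$
b_{i,p}\,\theta_{i,(p,x_{i,p})}=\sigma_{x_{i,p}}w_{i,p}\bar F(u_i,p)+w_{i,p}\Delta(u_i,p).
$$

The first term has mean zero, because $\sigma$ is uniform and independent of $(x_i,w_i)$. For the second term, the symmetry of $Q$ and Lemma 1 give

$$
\mathbb E_Q\max_u\sum_p\Delta(u,p)w_p=\mathbb E_Q\max_{u,u'}\sum_p\frac{\Delta(u,p)-\Delta(u',p)}2\,w_p\ge(1-\varepsilon)^2\gamma^\square(F)\sqrt q.
$$

Here the fraction equals $F^\square((u,u'),j_p)$, and exchanging $u$ and $u'$ supplies the absolute value in Lemma 1. For uniform $w$ the expected maximum is nonnegative.

The labels of walk $(i,p)$ sum to $b_{i,p}L$. By (2), the expected gain before truncation is therefore at least

$$
nL(1-\varepsilon)^3\gamma^\square(F)\sqrt q\ge(1-\varepsilon)^5\gamma^\square(F)\sqrt{nT}.
$$

Padding contributes zero in expectation, so it remains to bound the effect of truncation. By reflection, conditioning on the endpoint does not change the law of a walk's duration. That duration has mean $L^2$ and variance $\frac23(L^4-L^2)$. The total length thus has mean at most $(1-\varepsilon)T$ and variance at most $T^2/(nq)$. By Chebyshev's inequality, it exceeds $T$ with probability at most $1/(\varepsilon^2nq)$.

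Every walk stays in $[-L,L]$, so truncation changes the gain by at most $2nqL$. The expected change is at most $2L/\varepsilon^2\le2\sqrt T/\varepsilon^2$. This is below $\varepsilon\sqrt{nT}$ for large $M$. ∎

### B.3 Proof of Lemma 3

Let $G=\sum_ty_t\widehat y_t$. Under $\mathbb P_0$ the endpoints of the walks are independent fair signs, so the walks are unconditioned. Each label is then a fair sign given the past, the current entry and the learner's randomness. Azuma's inequality gives

$$
\mathbb P_0(G\ge s)\le e^{-s^2/(2T)}. \tag{4}
$$

The variables $x_{i,p}$ have the same law under $\mathbb P_0$ and $\mathbb P_1$, and so does the stream given the clauses. There are $nq$ signs $b_{i,p}$, so $\mathbb P_1\le2^{nq}\,\mathbb P_0$. Hence

$$
\mathbb P_1\big(G\ge2\sqrt{qnT}\big)\le e^{-nq}. \tag{5}
$$

We claim that for all large $M$, all admissible sizes and all advice strings,

$$
\mathbb P_1\big(G\ge\varepsilon\sqrt{nT}\big)\le\varepsilon/\sqrt q. \tag{6}
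$$

Suppose that (6) fails for infinitely many $M$, and consider the following test.

1. Split the clauses into $\lceil2\sqrt q/\varepsilon\rceil$ batches of size $N(M)$.
2. For each batch, draw a fresh uniform $\sigma'\in\{\pm1\}^M$ and replace $b_{i,p}$ by $b_{i,p}\sigma'_{x_{i,p}}$.
3. For each batch, each admissible $(n,m,T)$ and each advice string, run the learner on the stream built from the first $n$ clauses.
4. Declare "planted" if some run has $G\ge\varepsilon\sqrt{nT}$.

There are polynomially many runs, and building the stream requires no knowledge of $Q$ or $F$. The test therefore runs in polynomial time.

Under the null law, (4) and $n\ge M$ bound its error by $\mathrm{poly}(M)\,e^{-\varepsilon^2M/2}$. Under any planted law, the modified batches are independent planted instances with uniform assignments. At each $M$ where (6) fails, the test then declares "planted" with probability at least $1-e^{-2}>2/3$. This contradicts the hypothesis and proves (6).

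Finally, $G\le T$, so (5) and (6) give, for large $M$,

$$
\mathbb E_1G\le\varepsilon\sqrt{nT}+\frac\varepsilon{\sqrt q}\cdot2\sqrt{qnT}+Te^{-nq}\le4\varepsilon\sqrt{nT}.\qquad∎
$$

## Appendix C. Proof of Corollary 1

Every $\theta\in\Theta_f$ satisfies $\|\theta-c\|_{\max}\le\|f-c\|_{\max}$. Theorem 1 therefore applies with any $\Gamma>\gamma(f)$ and a suitable $c$.

**(a)** Taking $\mu=\nu=1/2$ gives $\kappa(f)\le2\sqrt{2\log2}\,\gamma(f)\le2.4\,\gamma(f)$.

For the lower bound, let $\operatorname{osc}(f)$ be the supremum of the change in $f$ when one argument changes. Fix $u_0,v_0$. Then

$$
f(u,v)-f(u_0,v_0)=4f^\square((u,u_0),(v,v_0))+[f(u,v_0)-f(u_0,v_0)]+[f(u_0,v)-f(u_0,v_0)]. \tag{7}
$$

The max norm of a function of only one argument is its supremum norm. Hence $\gamma(f)\le4\gamma^\square(f)+2\operatorname{osc}(f)$. By Theorem 2, it suffices to show that $\kappa(f)\ge\operatorname{osc}(f)/2$.

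Suppose that $f(u,v)-f(u',v)=s>0$. Define $L$ as in Appendix B with $q=1$. For each row $i$, present the entry $(i,1)$ along an unconditioned walk stopped at $\pm L$, truncating or padding as before. All labels are fair, so the learner's expected gain is zero.

Give every column the factor $v$. Give row $i$ the factor $u$ if its walk ends at $L$, and $u'$ otherwise. The expected gain before truncation is $nLs/2$. By (2) and the truncation estimate in Section B.2, the regret is eventually at least $((1-\varepsilon)^2s/2-\varepsilon)\sqrt{nT}$. Let $\varepsilon\to0$. Since $n=m$, the same argument applies with rows and columns exchanged.

**(b)** Let $\bar u$ and $\bar v$ index the negatives of row $u$ and column $v$. Then $f^\square((u,\bar u),(v,\bar v))=f(u,v)$. So $\gamma^\square(f)\ge\|f\|_{\max}$, and Theorem 2 gives $\kappa(f)\ge\|f\|_{\max}\ge\gamma(f)$.

Conversely, take $\mu=\varepsilon$ and $\nu=1-\varepsilon$ in Theorem 1. Since $m/n\to0$,

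$$
\kappa(f)\le\gamma(f)\sqrt{\frac{\log(1/(1-\varepsilon))}{\varepsilon(1-\varepsilon)}}.
$$

The square root tends to one as $\varepsilon\to0$. ∎

## Appendix D. Proofs of Corollaries 2 and 3

For $r$ a power of two, let $H_r$ be the Hadamard matrix of order $r$. Result 1 with uniform weights gives $\|H_r\|_{\max}\ge\sqrt r$.

**Corollary 2.** A $k\times\ell$ sign matrix has max norm at most $\sqrt{\min(k,\ell)}$, by factoring it through an identity matrix. Theorem 1 gives the upper bound.

Let $2r$ be the largest power of two not exceeding $\min(k,\ell)$, and let

$$
F=\begin{pmatrix}H_r&-H_r\\-H_r&H_r\end{pmatrix}.
$$

Every matrix in $\Theta_F$ is $(k,\ell)$-biclustered. As $F$ is sign-symmetric, $\gamma^\square(F)\ge\sqrt r\ge\frac12\sqrt{\min(k,\ell)}$. Apply Theorem 2. ∎

**Corollary 3.** We use the $\ell_\infty$ distance. For $j\ge1$ and a power of two $N_j$, let $\mathcal G_j$ be a grid of $N_j^d$ points in $[2^{-j},\frac54 2^{-j}]^d$ with spacing $h_j=2^{-j}/(4N_j)$. Since $d>2\beta$, we can choose $N_j$ so large that $h_j^\beta N_j^{d/2}\ge j$. On $\mathcal G_j\times\mathcal G_j$, define $f=h_j^\beta H_{N_j^d}$.

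Distinct points of blocks $j$ and $j'$, where possibly $j=j'$, are at distance at least $\max(h_j,h_{j'})$. So $f$ is $\beta$-Hölder with constant $2$ on the union of the blocks. Extend it to the whole domain by McShane's formula and clip it to $[-1,1]$.

By construction $\|f\|_{\max}\ge j$ for every $j$. Hence $\gamma(f)=\infty$, and Corollary 1 gives $\kappa(f)=\infty$.

The class $\Theta_f$ has entrywise covering numbers satisfying $\log\mathcal N(s)=O(n\log(2/s))$ for $s\le1$. The chaining bound for online learning with absolute loss (Rakhlin et al., 2015) bounds the minimax regret by a constant times $\sqrt T\int_0^1\sqrt{\log\mathcal N(s)}\,ds$. This is $O(\sqrt{nT})$. ∎

## Appendix E. Proof of Theorem 3

For $u,v\in[k]$, let $F_k(u,v)=\operatorname{sign}(2u-(2v-1))$. We call $2u$ the *level* of a row with factor $u$, and $2v-1$ the level of a column with factor $v$.

The triangular all-ones matrix of order $k$ has max norm $\Theta(\log k)$ (see Matoušek et al., 2020). By (7), $\gamma^\square(F_k)=\Omega(\log k)$ for large $k$. Fix $\varepsilon=1/4$ and $q=128k^4$, which meets the condition of Lemma 1. Lemmas 2 and 3 then give universal constants $c_0,k_0>0$ with the following property. For $k\ge k_0$, whenever those lemmas apply to a planted stream with $s$ rows, $s$ columns and horizon $T'$, the expected regret against the comparator of Lemma 2 is at least

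$$
c_0\log k\,\sqrt{sT'}. \tag{8}
$$

**(a)** Fix $k\ge k_0$, and set

$$
H=\Big\lfloor\frac{\log n}{2\log2k}\Big\rfloor,\qquad s=\Big\lfloor\frac{\sqrt n}4\Big\rfloor,\qquad S=\Big\lfloor\frac n{4s}\Big\rfloor,\qquad T'=\Big\lfloor\frac T{HS}\Big\rfloor.
$$

We play $H$ phases. Before phase $h$, each team carries a word in $[2k]^{h-1}$. There are at most $\sqrt n$ such words. Cut each set of teams with a common word into pools of size $2s$. At most $2s\sqrt n\le n/2$ teams are left over, so we can select $S$ pools.

In each selected pool in turn, treat $s$ teams as rows and $s$ as columns, and play a fresh planted stream for $F_k$ with horizon $T'$. Append to each team's word its level under the comparator of Lemma 2. Teams outside the selected pools append $1$. After the last phase, fill any remaining rounds with fair labels.

Rank the teams lexicographically by their final words, breaking ties arbitrarily. Two teams that meet in phase $h$ share their first $h-1$ letters, and their $h$-th letters differ in parity. So this one ranking agrees with the comparator of every pool on every game played in that pool.

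Now fix a pool. Simulating all earlier pools and then continuing with the given learner defines an efficient learner for this pool's stream. Its advice consists of $n$, $T$ and the index of the pool. With $M=\lfloor s/q\rfloor$, the advice has $O(\log M)$ bits. Since $T\ge n\log^2n$, we have $T'/s\to\infty$. The sizes are therefore eventually admissible with $N(M)=2qM$, and Assumption 1 gives (8) for all pools simultaneously.

For large $n$ we have $T'\ge T/(2HS)$, $Ss\ge n/8$ and $H\ge\log n/(4\log2k)$. The expected regret is thus at least

$$
HS\cdot c_0\log k\sqrt{sT'}\ \ge\ \frac{c_0\log k}{4}\sqrt{HnT}\ \ge\ \frac{c_0\log k}{8\sqrt{\log2k}}\sqrt{nT\log n}.
$$

Since $k$ is arbitrary, part (a) follows.

**(b)** Let $a=\min(\delta_0,\zeta)/7$, $k_M=\lfloor M^a\rfloor$ and $q_M=128k_M^4$. Put $s=\lfloor n/2\rfloor$, and let $M$ be the largest integer with $q_MM\le s$. Since $k_{M+1}\le2k_M$, we have $s\le N(M):=32q_MM$.

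For large $n$, the arity $q_M$ is at most $M^{\delta_0}$. The test in Lemma 3 uses $O(M^{1+6a})$ clauses, which is eventually at most $M^{1+\delta_0}$. Assumption 2 therefore supplies the hypothesis of Lemma 3. Also $T\ge n^{1+\zeta}\ge32sq_M$, and $T$ is polynomial in $M$, so $(s,s,T)$ is admissible.

Play one planted stream for $F_{k_M}$ between two disjoint sets of $s$ teams, and rank the teams by level. By (8), the expected regret is at least $c_0\log k_M\sqrt{sT}=\Omega(\sqrt{nT}\log n)$. ∎

## References

- J. Abernethy. Can we learn to gamble efficiently? Open problem, COLT, 2010.
- P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.
- P. Awasthi, M. Charikar, K. Lai and A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.
- B. Barak, G. Kindler and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. ITCS, 2013.
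- S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.
- P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.
- A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.
- A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 2018. Numbering as in arXiv:1311.4821.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- M. Herbster, S. Pasteris and M. Pontil. Mistake bounds for binary matrix completion. NeurIPS, 2016.
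- M. Herbster, S. Pasteris and L. Tse. Online matrix completion with side information. NeurIPS, 2020.
- P. Kothari and R. Livni. Improper learning by refuting. ITCS, 2018.
- P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
- T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. CCC, 2008.
- Y. Liu, K. Moridomi, K. Hatano and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.
- J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.
- K. Moridomi, K. Hatano and E. Takimoto. Online linear optimization with the log-determinant regularizer. *IEICE Transactions on Information and Systems*, 2018.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
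- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- D. Song, C. Lee, Y. Li and D. Shah. Blind regression: Nonparametric regression for latent variable models via collaborative filtering. NeurIPS, 2016.
- T. Speed and H. Kiiveri. Gaussian Markov distributions over finite graphs. *Annals of Statistics*, 1986.
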